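# A modified Levenberg–Marquardt method with cubic convergence for nonsmooth subanalytic equations under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan's modified Levenberg–Marquardt method converges cubically, with one Jacobian per iteration, if a local error bound holds and the Jacobian is Lipschitz continuous. We remove the differentiability assumption for locally Lipschitz subanalytic systems. The new method replaces residuals by one-sided extrapolations. An iteration uses one Jacobian and a number of function values determined by two integer invariants of the solution. Under the local error bound, and with suitable parameters, convergence is cubic near every point of a relatively open dense subset of the solution set, including every isolated solution. Restarts driven by a convergent auxiliary sequence remove the restrictions on the parameters and on the solution. Two function values suffice for the usual reformulations of complementarity problems with analytic data, at isolated solutions where the error bound holds and the map is open. A variant with the same cost covers Fan's hypotheses and regular piecewise smooth systems.

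## 1. Introduction

This paper is concerned with the equations

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz continuous but need not be differentiable. The solution set $X^*$ is assumed nonempty, and $\|\cdot\|$ is the Euclidean norm. We write $\partial_BF(x)$ for the set of limits of $F'(y)$ as $y\to x$ through points of differentiability. The Jacobian $J(x)$ is an arbitrary element of this set. Thus $J(x)=F'(x)$ wherever $F$ is continuously differentiable.

For smooth $F$, the Levenberg–Marquardt (LM) method converges quadratically under the local error bound

$$\|F(x)\|\ge c_1\operatorname{dist}(x,X^*)\quad\text{for all }x\text{ near }x^*\in X^*,\tag{1.2}$$

where $c_1>0$; see Yamashita and Fukushima [18] and Fan and Yuan [8]. Fan [5] used each Jacobian twice. With $J_k=J(x_k)$, the full step of that method is

$$y_k=x_k-M_kF(x_k),\quad x_{k+1}=y_k-M_kF(y_k),\quad M_k=(J_k^TJ_k+\lambda_kI)^{-1}J_k^T.\tag{1.3}$$

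The main theorem of [5] gives cubic convergence when (1.2) holds and $J$ is Lipschitz continuous. Later work added further steps with the same Jacobian [6], or a line search and more general parameters [7]. Hölderian error bounds and Hölder continuous Jacobians are treated in [19] and, for inexact one-step methods, in [16]. All these results need a continuous Jacobian.

Continuity fails in many applications, notably at degenerate solutions of complementarity problems. The semismooth Newton method then converges quadratically under strong semismoothness and nonsingularity [14]. For locally Lipschitz subanalytic maps, Bolte, Daniilidis and Lewis [1] obtained the order $1+\gamma$ for some $\gamma>0$, again under nonsingularity. The LP-Newton method [4] is quadratic under an error bound and further assumptions on the linearization. Charisopoulos and Davis [2] reach superlinear convergence under an error bound by collecting up to $n$ linearizations per step. The cubic smoothing method of [17] is designed for weighted complementarity problems and examines the Jacobian at two points.

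The iteration (1.3) itself loses its cubic rate on nonsmooth problems, even for $n=1$ (Example 4.1). The point $y_k$ may lie across a kink, where $J_k$ no longer describes $F$.

We therefore evaluate the Jacobian at a point displaced from the current approximation in a fixed direction. Function values are taken in the same smooth region and extrapolated back. If this region leaves some components of the error undetermined, they are recovered from function values in a few other directions. The results are as follows.

* Let $F$ be locally Lipschitz and subanalytic. Let $x^*$ satisfy (1.2) and belong to a certain relatively open dense subset of $X^*$, which contains all isolated solutions. For a nonempty open set of parameters, the method converges cubically from every starting point near $x^*$ (Theorem 3.8). An iteration uses one Jacobian and
$$N(q,\kappa)=1+q(2q-1)+\kappa\,\bigl(1+\kappa+q(2q+1)\bigr)\tag{1.4}$$
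function values. Here $q$ is a Puiseux denominator and $\kappa$ is a rank defect.
* With restarts, the conclusion holds without knowledge of the parameters, provided an auxiliary sequence converges to any solution satisfying (1.2) (Theorem 3.9).
* The count is $N(1,0)=2$, as in [5], for the usual reformulations of nonlinear, second-order cone and semidefinite complementarity problems with analytic data. This holds at isolated solutions satisfying (1.2) at which $F$ is open, without strict complementarity (Corollary 3.10).
* A variant with one Jacobian and two function values needs no subanalyticity. Its hypothesis is strictly weaker than that of [5] (Theorem 3.12).

To our knowledge, cubic convergence with a single Jacobian has not been proved before for general nonsmooth subanalytic systems. We work in exact arithmetic. We neither bound the number of restarts nor claim that (1.4) is optimal.

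The reuse of one factorization and the splitting of singular values come from [5, 8]. Extrapolation in fractional powers is familiar from homotopy endgames [12]. Reference points in different smooth regions are used by Lewis and Wylie [10].

Section 2 presents the algorithm and its global behaviour. Section 3 proves cubic convergence, and Section 4 gives examples.

## 2. The algorithm and its global convergence

### 2.1. Extrapolated residuals and the algorithm

The parameters are

$$\omega=(q,\kappa,g_0,\dots,g_\kappa,E),$$

where $q\ge1$ and $\kappa\ge0$ are integers, the $g_j\in\mathbb R^n$ are unit vectors, and $E\in\mathbb R^{n\times\kappa}$.

For $i\ge0$, define the functional

$$\Lambda_i\chi=\alpha_i\chi'(1)+\sum_{l=0}^i\alpha_{il}\,\chi(2^{-l})$$

by the conditions

$$\Lambda_i1=1,\qquad \Lambda_i\,s^{1+l/q}=0\quad(0\le l\le i).\tag{2.1}$$

The coefficients exist and are unique. Indeed, by Descartes' rule of signs, a nontrivial combination of $i+2$ distinct powers of $s$ has at most $i+1$ positive zeros, counted with multiplicity.

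Given an approximation $z$ and a scale $t\in(0,1)$, put

$$\eta=t^{1/q},\qquad x^j=z+tg_j,\qquad B=J(x^0),\qquad M=(B^TB+\eta I)^{-1}B^T.\tag{2.2}$$

The *extrapolated residual* at a point $y$ is

$$R_i^j(y)=\Lambda_i\chi,\qquad \chi(s)=F\bigl(y+s(x^j-y)\bigr).\tag{2.3}$$

In this formula $\chi'(1)$ is computed as $B(x^0-y)$ if $j=0$. It is replaced by $(\chi(1)-\chi(1-t^2))/t^2$ if $j\ge1$.

If $\kappa\ge1$, let $D=(I-MB)E$, with columns $D_1,\dots,D_\kappa$. Let $C\in\mathbb R^{n\kappa\times\kappa}$ have the blocks

$$C_{jl}=\frac{F(x^j+t\eta D_l)-F(x^j)}{t\eta}\in\mathbb R^n\qquad(1\le j,l\le\kappa),\tag{2.4}$$

and put $\hat M=(C^TC+\eta I)^{-1}C^T$. We write $\hat R_i(y)$ for the vector obtained by stacking $R_i^1(y),\dots,R_i^\kappa(y)$. All terms containing $D$ are absent when $\kappa=0$.

**Algorithm 2.1** (one run).

*Step 1.* Take $z_0$ and $\omega$. If $F(z_0)=0$, stop. Set $t_0=\|F(z_0)\|^{1/2}$ and $k=0$. If $t_0>1/2$, abandon the run.

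*Step 2.* Form $M$, $D$ and $\hat M$ with $z=z_k$ and $t=t_k$. Set $x_k=z_k+t_kg_0$.

*Step 3.* Starting from $y_0=z_k$, compute for $i=0,\dots,2q-1$

$$\hat y_i=y_i-MR_i^0(y_i),\qquad y_{i+1}=\hat y_i-D\hat M\hat R_i(\hat y_i).\tag{2.5}$$

Set $z_{k+1}=y_{2q}$.

*Step 4.* Abandon the run unless

$$\|z_{k+1}-z_k\|\le t_k/4\quad\text{and}\quad\|F(x_k)\|\le t_k/t_0.\tag{2.6}$$

Set $t_{k+1}=t_k^3/t_0$, increase $k$ by one, and return to Step 2.

An iteration evaluates the Jacobian only at $x_k$. It factorizes one matrix of order $n$ and one of order $\kappa$. The direction $g_0$ needs $1+q(2q-1)$ function values, and each other direction needs $1+\kappa+q(2q+1)$. This gives (1.4).

For $q=1$ and $\kappa=0$, Step 3 reads

$$y_1=z_k-M\bigl[F(x_k)-t_kBg_0\bigr],$$

$$z_{k+1}=y_1-M\Bigl[4F\Bigl(\frac{x_k+y_1}2\Bigr)-3F(x_k)+B(x_k-y_1)\Bigr].\tag{2.7}$$

This has the same form and cost as (1.3).

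### 2.2. Global convergence

Runs can be started from the iterates $\tilde x_l$ of any auxiliary method. For smooth $F$, one choice is the trust region algorithm of [5].

**Algorithm 2.2** (restarts). Fix $\Delta>0$ and a countable set of pairs $(\omega,p)$, with $p\in\mathbb R^n$ and $\|p\|<\Delta$, that is dense for each choice of $q$ and $\kappa$. Let $(\omega_l,p_l)$ be a sequence in which each of these pairs occurs infinitely often. For $l=1,2,\dots$, apply Algorithm 2.1 with $z_0=\tilde x_l+p_l$ and $\omega=\omega_l$. Proceed to $l+1$ only if the run is abandoned.

If all runs are abandoned, the whole auxiliary sequence is generated, and its global convergence properties are retained. Otherwise a solution is found in Step 1, or the next theorem applies.

**Theorem 2.3.** *In an infinite run of Algorithm 2.1, $x_k$ and $z_k$ converge to a point $x_\infty\in X^*$, and for all $k$*

$$\|x_{k+1}-x_\infty\|\le\frac{12}{t_0}\|x_k-x_\infty\|^3,\qquad \|z_k-x_\infty\|\le\tfrac12\,t_0^{(3^k+1)/2}.\tag{2.8}$$

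*Proof.* We have $t_k=t_0^{(3^k+1)/2}$ and $t_{k+1}\le t_k/2$. By (2.6), $z_k$ has a limit $x_\infty$, and $\|z_k-x_\infty\|\le t_k/2$. Hence

$$t_k/2\le\|x_k-x_\infty\|\le3t_k/2,$$

which gives (2.8). The second test in (2.6) yields $F(x_\infty)=0$. ∎

The main task is to prove that runs are not abandoned.

## 3. Cubic convergence of the algorithm

Sections 3.1–3.3 use the following hypothesis.

**Assumption 3.1.** (a) The error bound (1.2) holds at $x^*\in X^*$.

(b) $F$ is locally Lipschitz continuous and its graph is subanalytic.

Part (b) holds for locally Lipschitz semialgebraic maps, for analytic maps, and for their compositions.

We use the standard stratification and dimension theory of subanalytic sets [3]. We also need the following form of Puiseux's theorem with parameters [13], which is also a consequence of the preparation theorem in [11].

> Let $Y\subset\mathbb R^m$ be bounded, open and subanalytic. Let $f:Y\times(0,\varepsilon)\to\mathbb R^n$ be bounded, with graph subanalytic in $\mathbb R^{m+1+n}$. Then there are an integer $q\ge1$ and an open dense subanalytic set $Y'\subset Y$ such that $(y,s)\mapsto f(y,s^q)$, defined for $s>0$, extends analytically to a neighbourhood of $(y_0,0)$ for every $y_0\in Y'$.

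### 3.1. Regular directions

Suppose that near $x^*$ the set $X^*$ is an analytic manifold of dimension $\nu\ge0$. Let $\gamma$ be an analytic chart with $\gamma(0)=x^*$, and let $T$ be the tangent space at $x^*$.

**Definition 3.2.** A vector $g\ne0$ is a *regular direction of index $q$* if there is $b>0$ such that

$$F(\gamma(a)+tw)=t\,\Psi(a,t^{1/q},w)\qquad(\|a\|\le b,\ \|w-g\|\le b,\ 0<t\le b),\tag{3.1}$$

where $\Psi$ is analytic near the closure of this range of arguments and $\partial_w\Psi(a,0,w)$ has constant rank. We then put $V(g)=\partial_w\Psi(0,0,g)$.

The solution $x^*$ is *tame of index $q$* if $X^*$ is an analytic manifold near $x^*$ and almost every $g\in\mathbb R^n$ is regular of index $q$. Its *defect* is

$$\kappa^*=\min_{g\text{ regular}}\dim\ker V(g)-\nu.$$

Regular directions form an open cone. At the points $x=\gamma(a)+tw$ of (3.1) with $\|w-g\|<b$, the map $F$ is analytic. Differentiating (3.1) in $w$ and in $a$ gives

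$$J(x)=\partial_w\Psi(a,t^{1/q},w),\qquad F''(x)=O(1/t),\qquad J(x)\gamma'(a)=O(t).\tag{3.2}$$

In particular, $V(g)\in\partial_BF(x^*)$ and $T\subset\ker V(g)$. Hence $\kappa^*\ge0$.

**Lemma 3.3.** *Under Assumption 3.1(b), the tame solutions contain a relatively open dense subset of $X^*$. In particular, every isolated solution is tame.*

*Proof.* The points near which $X^*$ is an analytic manifold are open and dense in $X^*$. Near such a point, take a chart $\gamma$ that is analytic on a neighbourhood of the closure of a ball $\Omega\subset\mathbb R^\nu$. Put $Y=\Omega\times\{\|w\|<2\}$. The subanalytic map

$$f(a,w,t)=F(\gamma(a)+tw)/t$$

is bounded on $Y\times(0,1)$, because $F$ is locally Lipschitz and $F\circ\gamma=0$.

Puiseux's theorem gives a representation (3.1), with one value of $q$, near each point of an open dense subanalytic set $Y'\subset Y$. Remove from $Y'$ the points where the rank of $\partial_wf(a,w,0^+)$ is not locally constant. The remaining set is still open, dense and subanalytic, so its complement $Z$ in $Y$ has dimension less than $\nu+n$.

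The set of $a$ whose fibre $Z_a$ has dimension $n$ therefore has dimension less than $\nu$. It is nowhere dense, and empty if $\nu=0$. For every other $a$, the fibre $Z_a$ is a null set, so $\gamma(a)$ is tame. ∎

Let $x^*$ be tame of index $q$. We call $\omega=(q,\kappa,g_0,\dots,g_\kappa,E)$ *admissible* if all $g_j$ are regular of index $q$ and

$$\bigcap_{j=0}^\kappa\ker V(g_j)=T,\qquad T+\operatorname{range}(\Pi_*E)=\ker V(g_0),\tag{3.3}$$

where $\Pi_*$ is the orthogonal projector onto $\ker V(g_0)$.

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $x^*$ be tame of index $q$. For each $\kappa\ge\kappa^*$, the admissible parameters form a nonempty open set.*

*Proof.* On bounded sets, the maps $w\mapsto F(x^*+tw)/t$ have a common Lipschitz constant for small $t$. They converge at every regular $w$ as $t\downarrow0$. Hence they converge everywhere to a Lipschitz map $F_1$, with $F_1(0)=0$ and $F_1'(g)=V(g)$ for regular $g$.

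Suppose that $V(g)v=0$ for all regular $g$. Then the derivative of $F_1$ along $v$ vanishes almost everywhere. By Fubini's theorem and continuity, $F_1$ is constant on every line parallel to $v$, so $F_1(v)=0$. Now (1.2) gives $\operatorname{dist}(x^*+tv,X^*)=o(t)$, that is, $v\in T$. Thus the kernels of all the $V(g)$ intersect in $T$.

Choose $g_0$ attaining the minimum in the definition of $\kappa^*$. As long as the intersection of the chosen kernels is larger than $T$, a further regular direction reduces its dimension. Hence $\kappa^*$ further directions suffice, and any remaining ones may be arbitrary regular directions. Let the columns of $E$ span a complement of $T$ in $\ker V(g_0)$. Then (3.3) holds.

Both conditions in (3.3) are maximal rank conditions. They persist under small perturbations, because $V$ is continuous and has locally constant rank. ∎

### 3.2. Properties of the trial step

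Fix a tame solution $x^*$, admissible parameters $\omega$, and a number $b$ that serves in (3.1) for all $g_j$. In this subsection $t$ and $\|z-x^*\|$ are sufficiently small, and the constants in $O(\cdot)$ do not depend on $z$ or $t$. Note that $t\le\eta$ and $t\eta^{2q}=t^3$.

Put $B_j=J(x^j)$, so that $B_0=B$, and let $\hat B$ be the stack of $B_1,\dots,B_\kappa$. The matrix $\hat B$ is used only in the analysis.

The first lemma shows that an extrapolated residual is nearly linear in the error, whichever side of a kink $y$ lies on.

**Lemma 3.5.** *Let $0\le i<2q$. Let $\bar y\in X^*$ satisfy $\|\bar y-z\|\le bt/2$, and let $u=y-\bar y=O(t\eta^i)$. Then*

$$R_i^j(y)=B_ju+O(t\eta^{i+1})\qquad(0\le j\le\kappa).$$

*Proof.* Write $\bar y=\gamma(a)$ and $x^j=\bar y+tw$, so that $\|w-g_j\|\le b/2$. Put

$$\varphi(s)=F(\bar y+stw)=st\,\Psi(a,s^{1/q}\eta,w).$$

Expand $\Psi$ in its second argument. On $[2^{-i},1]$, the function $\varphi$ is a combination of $s^{1+l/q}$, $0\le l\le i$, plus a remainder that is $O(t\eta^{i+1})$ together with its derivative. By (2.1),

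$$\Lambda_i\varphi=O(t\eta^{i+1}).\tag{3.4}$$

The function in (2.3) is $\chi(s)=F(\bar y+stw+(1-s)u)$. Hence

$$\chi(1)=\varphi(1),\qquad\chi'(1)=\varphi'(1)-B_ju.$$

If $i\ge1$, let $s=2^{-l}$ with $1\le l\le i$. The segment joining $\bar y+stw$ to $\bar y+stw+(1-s)u$ consists of points $\bar y+stw'$ with $w'-w=O(\eta)$. By (3.2), $J=B_j+O(\eta)$ on this segment. Therefore

$$\chi(s)=\varphi(s)+(1-s)B_ju+O(t\eta^{i+1}).$$

Thus all data used by $\Lambda_i$ agree with those of $\varphi(s)+(1-s)B_ju$ up to $O(t\eta^{i+1})$. Since $\Lambda_i(1-s)=1$, the assertion follows from (3.4) when the exact derivative $\chi'(1)$ is used.

For $s\in[1-t^2,1]$, the argument of $F$ in $\chi(s)$ is within $O(t^3)$ of $x^j$. There (3.2) gives $\chi''(s)=O(t^{-1}\|x^j-y\|^2)=O(t)$. The difference quotient used for $j\ge1$ thus adds an error $O(t^3)$, which is $O(t\eta^{i+1})$. ∎

We record an elementary fact. Let $A$ be a bounded matrix, each of whose singular values is either at least a fixed positive constant or $O(\eta)$. Let $\Pi_A$ project orthogonally onto the span of the right singular vectors of the second kind. Then $A^\#=(A^TA+\eta I)^{-1}A^T$ satisfies

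$$A^\#=O(1),\qquad I-A^\#A=\Pi_A+O(\eta),\qquad A(I-A^\#A)=O(\eta).\tag{3.5}$$

Indeed, a singular value $\sigma$ of $A$ contributes $\sigma/(\sigma^2+\eta)$, $\eta/(\sigma^2+\eta)$ and $\sigma\eta/(\sigma^2+\eta)$ to these three matrices.

Let $\bar z$ be a solution nearest to $z$, and let $T_z$ be the tangent space of $X^*$ at $\bar z$.

**Lemma 3.6.** *There is $\beta_0\in(0,b/2]$ such that, if $\|z-\bar z\|\le\beta_0t$, then $M$, $D$ and $\hat M$ are $O(1)$, and*

$$P=(I-D\hat M\hat B)(I-MB)$$

*satisfies $\operatorname{dist}(Pu,T_z)=O(\eta\|u\|)$ for all $u\in\mathbb R^n$.*

*Proof.* Write $\bar z=\gamma(a)$ and $x^j=\bar z+tw_j$, with $\|w_j-g_j\|\le\beta_0$. By (3.2), $B_j$ is as close to $V(g_j)$ as we wish when $\beta_0$, $t$ and $\|z-x^*\|$ are small. Moreover,

$$B_j\tau=O(t\|\tau\|)\qquad(\tau\in T_z).\tag{3.6}$$

By the first condition in (3.3), the stack of $B$ and $\hat B$ is uniformly bounded below on $T_z^\perp$. Together with (3.6), this gives

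$$\operatorname{dist}(v,T_z)=O\bigl(\|Bv\|+\|\hat Bv\|+t\|v\|\bigr).\tag{3.7}$$

Let $r=\operatorname{rank}V(g_0)$. The matrix $B$ is close to $V(g_0)$. It is also within $O(\eta)$ of $\partial_w\Psi(a,0,w_0)$, which has rank $r$. So $r$ singular values of $B$ are bounded away from zero, and the others are $O(\eta)$. Put $\Pi=\Pi_B$. This projector has rank $n-r$ and is close to $\Pi_*$. By (3.5),

$$M=O(1),\qquad D=\Pi E+O(\eta),\qquad B(I-MB)=O(\eta),\qquad BD=O(\eta).\tag{3.8}$$

For $\kappa=0$, the lemma now follows from (3.7). Let $\kappa\ge1$.

By (3.6), $\Pi\tau=\tau+O(t\|\tau\|)$ on $T_z$. By the second condition in (3.3), the $(n-r)$-th singular value of $\Pi\,[\gamma'(a),E]$ is bounded away from zero when $r<n$. So this matrix maps onto the range of $\Pi$ with a bounded right inverse. Consequently, for each $u$ there are $\tau\in T_z$ and $\alpha\in\mathbb R^\kappa$, both $O(\|u\|)$, with

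$$(I-MB)u=\tau+D\alpha+O(\eta\|u\|).\tag{3.9}$$

Next, (2.4) and the bound on $F''$ in (3.2) give

$$C=\hat BD+O(\eta)=\hat B\Pi E+O(\eta).$$

Put $\kappa_0=n-r-\nu$. The matrix $\hat B$ is $O(t)$ on $\Pi T_z$, which is a $\nu$-dimensional subspace of the range of $\Pi$. Hence $C$ is within $O(\eta)$ of a matrix of rank at most $\kappa_0$.

On the other hand, $C$ is close to $\hat V\Pi_*E$, where $\hat V$ is the stack of $V(g_1),\dots,V(g_\kappa)$. By (3.3), the range of this matrix is $\hat V(\ker V(g_0))$, which has dimension $\kappa_0$. Thus (3.5) applies to $C$, and

$$\hat M=O(1),\qquad (I-C\hat M)C=O(\eta).$$

From (3.8) we get $BP=O(\eta)$. From (3.6) and (3.9) we get

$$\hat BPu=(I-\hat BD\hat M)\hat B(I-MB)u=(I-C\hat M)C\alpha+O(\eta\|u\|)=O(\eta\|u\|).$$

Now apply (3.7) with $v=Pu$. ∎

**Lemma 3.7.** *There are $\beta,c_2>0$ such that, if $\operatorname{dist}(z,X^*)\le\beta t$, the result $z^+=y_{2q}$ of (2.5) satisfies*

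$$\|z^+-z\|\le t/4,\qquad\operatorname{dist}(z^+,X^*)\le c_2t^3.\tag{3.10}$$

*Proof.* Let $c_3$ bound $1+\|P\|$ in Lemma 3.6. Choose $\beta\le\beta_0$ with $c_3\beta\le\min\{b/4,1/8\}$. Let $\bar y_i$ be a solution nearest to $y_i$, and put $u_i=y_i-\bar y_i$. We show by induction that

$$u_i=O(t\eta^i),\qquad\|\bar y_i-z\|\le bt/2.\tag{3.11}$$

This holds for $i=0$.

Assume (3.11) up to some $i<2q$. Lemma 3.5 gives

$$\hat y_i-\bar y_i=(I-MB)u_i+O(t\eta^{i+1}).$$

Apply that lemma again at $\hat y_i$, with the same solution $\bar y_i$. This yields

$$y_{i+1}-\bar y_i=Pu_i+O(t\eta^{i+1}).\tag{3.12}$$

The tangent space at $\bar y_i$ differs from $T_z$ by $O(t)$. By Lemma 3.6, the right side of (3.12) is therefore $\tau+O(t\eta^{i+1})$, where $\tau=O(t\eta^i)$ is tangent to $X^*$ at $\bar y_i$. Since $\operatorname{dist}(\bar y_i+\tau,X^*)=O(\|\tau\|^2)$, we obtain $u_{i+1}=O(t\eta^{i+1})$.

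Equation (3.12) also gives $\|y_{i+1}-y_i\|\le c_3\|u_i\|+O(t\eta^{i+1})$. Summing over the steps taken so far,

$$\|y_{i+1}-z\|\le c_3\beta t+O(t\eta).$$

For small $t$, this completes the induction and gives $\|y_{i+1}-z\|\le t/4$. The case $i+1=2q$ is (3.10). ∎

### 3.3. Cubic convergence of Algorithms 2.1 and 2.2

**Theorem 3.8.** *Let Assumption 3.1 hold. Let $x^*$ be tame of index $q$ and defect $\kappa^*$, and let $\kappa\ge\kappa^*$. For each $\omega$ in the nonempty open set of admissible parameters, there is an open neighbourhood $U$ of $x^*$ with the following property. For every $z_0\in U\setminus X^*$, the run of Algorithm 2.1 is infinite, and $x_k$ converges Q-cubically to a solution of (1.1), with the bounds (2.8). Each iteration uses one Jacobian and at most $N(q,\kappa)$ function values.*

*Proof.* As $z_0\to x^*$, we have $t_0\to0$. Choose $U$ so small that

$$t_0\le\min\{1/2,\ c_1\beta,\ \beta/c_2\},$$

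and that Lemma 3.7 is available for all $t\le t_0$ and $\|z-z_0\|\le t_0$. By (1.2),

$$\operatorname{dist}(z_0,X^*)\le t_0^2/c_1\le\beta t_0.$$

Suppose that $\operatorname{dist}(z_k,X^*)\le\beta t_k$ and that all earlier steps passed (2.6). Then $\|z_k-z_0\|\le t_0/2$. Lemma 3.7 gives the first test in (2.6), as well as

$$\operatorname{dist}(z_{k+1},X^*)\le c_2t_k^3=c_2t_0t_{k+1}\le\beta t_{k+1}.$$

If $L$ is a Lipschitz constant of $F$ near $x^*$, then $\|F(x_k)\|\le L(1+\beta)t_k$. So the second test holds once $U$ is small enough that $L(1+\beta)t_0\le1$. The run is never abandoned, and Theorem 2.3 applies. ∎

The factor $1/t_0$ in Step 4 serves only to dominate the unknown constant $c_2/\beta$. The same proof works with $t_{k+1}=Kt_k^3$ for any fixed $K\ge c_2/\beta$. The Q-cubic constant is then $12K$, uniformly on a neighbourhood of $x^*$.

Restarts make tameness and knowledge of the parameters unnecessary.

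**Theorem 3.9.** *Suppose that the auxiliary sequence converges to a solution $x^*$ at which Assumption 3.1 holds. Then Algorithm 2.2 abandons only finitely many runs. It either stops at a solution or converges Q-cubically to one, using one Jacobian and a fixed number of function values per iteration.*

*Proof.* The bound (1.2) holds at all solutions near $x^*$. By Lemma 3.3, one of them, $x^\circ$, is tame and satisfies $\|x^\circ-x^*\|<\Delta$.

The choices of $b$, $\beta$, $c_2$ and the smallness thresholds in Section 3.2 can be made uniformly for $\omega$ near a given admissible parameter. Indeed, they depend only on bounds for the maps $\Psi$ and the matrix $E$, and on lower bounds for the nonzero singular values of matrices that are continuous in $\omega$ and have locally constant rank. Thus one neighbourhood $U$ of $x^\circ$ serves in Theorem 3.8 for a nonempty open set of parameters.

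The dense set in Algorithm 2.2 contains a pair $(\omega,p)$ with $\omega$ in this open set and $x^*+p\in U$. This pair occurs for some $l$ with $\tilde x_l+p\in U$. If that run is reached, it is not abandoned. Theorem 2.3 completes the proof. ∎

If $x^*$ is itself tame and its index and defect are known, the same proof allows us to fix $q$, $\kappa$ and $p_l=0$, and to vary only the directions and $E$.

We next identify problems for which the cost equals that of (1.3). Call $F$ *elementary* if it is built, by composition and by forming tuples, from

* analytic maps;
* absolute values, minima, maxima and Euclidean norms;
* projections onto second-order cones and positive semidefinite cones.

Such maps satisfy Assumption 3.1(b). They include the minimum and Fischer–Burmeister reformulations of nonlinear complementarity problems, and the natural residuals of second-order cone and semidefinite complementarity problems, when the data are analytic.

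**Corollary 3.10.** *If $F$ is elementary, every tame solution has index $1$. Suppose in addition that $x^*$ is an isolated solution satisfying (1.2). Then Theorem 3.8 holds with $q=1$ and $\kappa=0$, hence with one Jacobian, one factorization and two function values, in each of the following cases:*

*(a) for a nonempty open set of unit vectors $g_0$, if $F$ is open at $x^*$, that is, if the image of every neighbourhood of $x^*$ is a neighbourhood of $0$;*

*(b) for almost every unit vector $g_0$, if all matrices in $\partial_BF(x^*)$ are nonsingular.*

*Proof.* Each building block $\Phi$ has the following property: for every analytic arc $\xi$, the function $\Phi(\xi(t))$ agrees with a convergent power series for small $t\ge0$. For absolute values and norms, factor the leading power of $t$ out of $\xi$. The same factorization handles minima, maxima and the explicit formula for the second-order cone projection. For the semidefinite projection, use Rellich's theorem that an analytic family of symmetric matrices in one real parameter has analytic eigenvalues and orthonormal eigenvectors [9, Chapter II, §6].

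The property is preserved under composition. So for fixed $a$ and $w$, the left side of (3.1) is a power series in $t$. Only integer powers of $t$ can then occur on the right, and we may take $q=1$.

An isolated solution is tame, with $T=\{0\}$. It remains to find regular directions with $V(g_0)$ nonsingular. In case (b), every regular direction qualifies.

In case (a), fix $v\in\mathbb R^n$. For small $t>0$ there is $x_t$ near $x^*$ with $F(x_t)=tv$, and (1.2) gives $\|x_t-x^*\|\le t\|v\|/c_1$. Any cluster point $w$ of $(x_t-x^*)/t$ satisfies $F_1(w)=v$, where $F_1$ is the Lipschitz map in the proof of Lemma 3.4. Hence $F_1$ is surjective. By the area formula, $F_1'=V$ is nonsingular on a set of positive measure. Thus $\kappa^*=0$. ∎

### 3.4. Finite smoothness

Subanalyticity is not needed if $F$ is close to a smooth map on one side of $X^*$.

**Assumption 3.11.** The bound (1.2) holds. There is a map $G$ with Lipschitz continuous Jacobian near $x^*$ that has the same zeros as $F$ there and also satisfies (1.2). There are a unit vector $g_0$ and constants $b,L>0$ such that

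$$\|F(x)-G(x)\|\le Ls^2,\qquad\|J(x)-G'(x)\|\le Ls$$

whenever $x=\bar x+sw$, with $\bar x\in X^*$ near $x^*$, $\|w-g_0\|\le b$ and $0<s\le b$.

Assumption 3.1 of [5] is the special case $G=F$, in which every $g_0$ is allowed.

A nonsmooth case is a continuous selection $F$ of finitely many maps that vanish at $x^*$ and have Lipschitz continuous Jacobians, with nonsingular values $V_i$ at $x^*$. Then $x^*$ is isolated and (1.2) holds. For almost every $g_0$ we have $V_ig_0\ne V_jg_0$ whenever $V_i\ne V_j$. On a small truncated cone around such a $g_0$, pieces with different $V_i$ never agree. By connectedness, all pieces active there share one matrix $V$. Every element of $\partial_BF(x)$ is the Jacobian of an active piece [15, Chapter 4], so the assumption holds with $G(x)=V(x-x^*)$.

**Theorem 3.12.** *Let Assumption 3.11 hold. Use Algorithm 2.1 with $q=1$ and $\kappa=0$, and replace $R_1^0(y)$ by*

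$$F(y+\rho g_0)-\rho Bg_0,\qquad\rho=t^2/\sqrt{t_0}.$$

*For every $z_0\notin X^*$ sufficiently near $x^*$, the run is infinite and $x_k$ converges Q-cubically to a solution. An iteration uses one Jacobian, one factorization and two function values.*

*Proof.* Let $\bar x\in X^*$ be near $x^*$, and let $v$ be a unit vector orthogonal to $\ker G'(\bar x)$. The tangent cone of $X^*$ at $\bar x$ lies in this kernel, so $\operatorname{dist}(\bar x+sv,X^*)=s+o(s)$. The error bound for $G$ gives $\|G'(\bar x)v\|\ge c_1$. Thus all nonzero singular values of $G'(\bar x)$ are at least $c_1$.

Put $\beta=\min\{b,1/8\}$, and suppose that $\operatorname{dist}(z,X^*)\le\beta t$ and $t\le t_0$. Then $B=G'(\bar z)+O(t)$. By (3.5) with $\eta=t$, we have $M=O(1)$ and $B(I-MB)=O(t)$. Also $\|MB\|\le1$.

Let $\|y-z\|\le t$, let $\bar y$ be a solution nearest to $y$, and put $u=y-\bar y$. If $0<s\le t$ and $\|u\|\le bs$, Assumption 3.11 gives

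$$F(y+sg_0)-sBg_0=Bu+O(ts).$$

Hence $y'=y-M[F(y+sg_0)-sBg_0]$ satisfies $y'-\bar y=(I-MB)u+O(ts)$. It follows that $G(y')=B(y'-\bar y)+O(ts)=O(ts)$. Therefore

$$\|y'-y\|\le\|u\|+O(ts),\qquad\operatorname{dist}(y',X^*)=O(ts).\tag{3.13}$$

The first inner step is the case $y=z$, $s=t$. It gives $\operatorname{dist}(y_1,X^*)=O(t^2)$, which is at most $b\rho$ for small $t_0$. Since $\rho\le t$, we may apply (3.13) again with $y=y_1$ and $s=\rho$. For small $t_0$ this yields

$$\|z^+-z\|\le\beta t+O(t^2)\le t/4,\qquad\operatorname{dist}(z^+,X^*)=O(t^3/\sqrt{t_0})\le\beta t^3/t_0.$$

These are the two estimates used in the induction for Theorem 3.8, which now applies unchanged. So does Theorem 2.3, whose proof uses only Steps 1 and 4 and the definition of $x_k$. ∎

## 4. Examples

The following examples are analytical. We report no numerical experiments.

**Example 4.1.** Let $F(x)=\min\{2x,\,x-x^2\}$ and $x^*=0$. Both one-sided derivatives are nonzero, so (1.2) holds. Apply (1.3) with $\lambda_k=\mu_k|F(x_k)|^2$ and bounded $\mu_k$. For small $x_k>0$,

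$$y_k=-x_k^2+O(x_k^3),\qquad F(y_k)=2y_k,\qquad x_{k+1}=x_k^2+O(x_k^3)>0.$$

The order is exactly two.

In (2.7) with $g_0=1$, both function values are taken at positive points. The second bracket then equals $y_1-y_1^2$ even if $y_1<0$. It is the residual of the branch to which $B$ belongs. Convergence is cubic by Corollary 3.10.

**Example 4.2.** Let $H$ be an analytic, Lipschitz continuous and strongly monotone map on the symmetric matrices. Let $P_+$ be the projection onto the positive semidefinite cone. The natural residual

$$F(X)=X-P_+(X-H(X))$$

has a unique zero $X^\circ$. The equation $F(X)=R$ is the complementarity problem for $Y=X-R$ with the strongly monotone map $Y\mapsto H(Y+R)-R$. It has a unique solution, which depends Lipschitz continuously on $R$. Thus (1.2) holds and $F$ is open at $X^\circ$.

Corollary 3.10(a) gives cubic convergence with one Jacobian and two function values, for a nonempty open set of directions. This includes the case where $X^\circ+H(X^\circ)$ is singular.

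**Example 4.3.** Let $h$ be an analytic diffeomorphism of $\mathbb R^n$ with $h(x^*)=0$, and let

$$F=\bigl(\max\{|h_1|,|h_2|\},\ 0,\ h_3,\dots,h_n\bigr).$$

The error bound holds, but every matrix in $\partial_BF(x^*)$ is singular. So neither the theorem of [5] nor the Newton theorems of [1, 14] apply. Here $q=1$ and $\kappa^*=1$. For admissible parameters, Theorem 3.8 gives cubic convergence with one Jacobian and $N(1,1)=7$ function values per iteration, for every $n\ge2$.
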